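# How Many Well-Conditioned Transforms Replace an Overcomplete Dictionary?

Claude

*Autonomous unpublished manuscript*

**Abstract** A union of square sparsifying transforms (OCTOBOS) is used as an inexpensive substitute for an overcomplete synthesis dictionary. We ask how many transforms the union needs in order to sparsify the signals that the dictionary generates. For an $n\times rn$ Gaussian dictionary and transforms of condition number at most $\kappa$, we determine the exact exponential growth rate of this number. At sparsity $1\ll s\ll n$, the number is
$$\left(r\left(\frac{\kappa+1}{\kappa-1}\right)^2+o(1)\right)^s .$$
The answer is the same whether we demand exact $s$-sparsity or allow a vanishing error and $o(n)$ additional coefficients. When $s$ is proportional to $n$, the exponent is again explicit, and it has a phase transition. Above a critical sparsity, an optimal construction gives each transform a core of atoms shared by its whole cluster. We also show that every incoherent dictionary of bounded norm requires $(r-o(1))^s$ transforms at sublinear sparsity, if $O(s)$ coefficients are retained. The lower bounds use no complexity assumptions and apply to every learning algorithm.

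**Keywords** Union of transforms · Synthesis dictionary · Condition number · Sparse representation · Random matrices · Phase transition

## 1 Introduction

A sparse model should describe many signals, and its sparse codes should be easy to compute. In this work, we measure the conflict between these two aims for the union of transforms model. We first recall the models involved, and then describe the question and its answer.

### 1.1 Dictionaries and Unions of Transforms

In the synthesis model, a signal $y\in\mathbb R^n$ is a combination of $s$ columns, or atoms, of a dictionary $D\in\mathbb R^{n\times m}$ (Aharon et al. 2006). Finding the best such combination is NP-hard (Natarajan 1995). In the transform model, $Wy$ is close to a sparse vector, which is found by thresholding (Ravishankar and Bresler 2013).

Wen et al. (2015) enlarged the transform model to a union of square matrices $W_1,\dots,W_K$, each responsible for one cluster of signals. Their model, OCTOBOS, keeps the $W_k$ well-conditioned without requiring orthonormality. Coding one signal takes $O(Kn^2)$ operations. In their experiments, four transforms with condition numbers between 1 and 2 denoised images better than a learned fourfold overcomplete dictionary.

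### 1.2 Contributions

#### 1.2.1 The Size of an Equivalent Union

Any dictionary can be imitated by a large enough union, since each of the $\binom ms$ supports can be given its own transform. The computational advantage of the union therefore depends on the following question.

*How many well-conditioned transforms are needed to sparsify the signals of a given dictionary, and how does this number depend on the condition number allowed?*

#### 1.2.2 Highlights

(i) For Gaussian dictionaries, we prove upper and lower bounds with the same explicit exponent, at both sublinear and linear sparsity.

(ii) The exponent is governed by $\beta=((\kappa-1)/(\kappa+1))^2$. One transform can sparsify about $\beta n$ atoms and no more, even approximately and with $o(n)$ coefficients per atom.

(iii) Relaxing orthonormality saves an exponential factor. At linear sparsity, orthonormal transforms improve on one transform per support by a factor of at most $e^{o(n)}$.

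(iv) Exponentially many transforms are also needed for deterministic incoherent dictionaries, such as the union of the identity and the DCT.

#### 1.2.3 Related Work

For a single transform, the closest results concern exact sparsity. Gottlieb and Neylon (2010) showed that an invertible map cannot sparsify a generic matrix further than Gaussian elimination does. Peng et al. (2026) use genericity to rule out certain exact sparse decompositions of one dictionary in another. Proposition 1 below records what counting zeros gives for our problem. That bound does not depend on $\kappa$, and its proof fails once any error is allowed. Lower bounds on the sparsity of incoherent and restricted isometry matrices (Nelson and Nguyen 2013; Guruswami et al. 2022) are also related. They concern one matrix, and do not identify a threshold in $\kappa$.

The closest exponential separation that we know is due to Boix-Adserà and Rigollet (2025). They show that mixtures of experts with few active experts need very many experts to approximate those with many active experts. Their results approximate a prescribed function, whereas our transforms may produce any sparse code.

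Other comparisons of sparse models include best basis approximation (DeVore et al. 2003) and subspace counts for the analysis and synthesis models (Nam et al. 2013). Mulayoff and Michaeli (2019) bound the overcompleteness needed to approximate all of $\mathbb R^n$. To our knowledge, the question above has not been studied.

Our proofs use several established ideas. For a matrix chosen independently of the dictionary, Lemma 3 is an elementary case of asymptotic freeness (Voiculescu 1991). We make it uniform by the usual combination of concentration and nets. Lemma 5 is a version of the pinning lemma (Montanari 2008; Raghavendra and Tan 2012). The upper bound uses a standard random covering.

#### 1.2.4 Organization

Section 2 formulates the problem, and Sect. 3 constructs a union of transforms for a given dictionary. Section 4 states the main results and proves that the construction has the optimal exponent. Section 5 concludes. Standard facts about Gaussian matrices are collected in the Appendix.

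## 2 Signal Model and Problem Formulation

We write $[n]=\{1,\dots,n\}$. The submatrix of $A$ with rows in $I$ and columns in $J$ is $A_{I,J}$, or $A_J$ when all rows are kept. The Euclidean and spectral norms are $\|\cdot\|_2$, and $|G|=(G^TG)^{1/2}$. The operator $H_t$ keeps $t$ entries of largest magnitude. Logarithms are natural, and $h$ is the binary entropy function.

### 2.1 Problem Formulation

Let $D$ have atoms $d_1,\dots,d_m$. We draw a signal
$$y=\sum_{i=1}^s z_i\,d_{j_i}, \tag{1}$$
where $j_1,\dots,j_s$ are sampled uniformly without replacement, and $z\sim N(0,\mathrm{Id}_s)$ is independent of them. The support of $y$ is $S=\{j_1,\dots,j_s\}$.

An invertible $W\in\mathbb R^{n\times n}$ *fits* $y$ if its normalized sparsification error at level $t$ is at most $\epsilon$, that is,
$$\|Wy-H_t(Wy)\|_2^2\le\epsilon\,\|Wy\|_2^2 . \tag{2}$$
We study the optimal value $K^*$ of the problem
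$$\min_{K,\{W_k\}} K\quad s.t.\quad \kappa(W_k)\le\kappa\ \ \forall\,k,\qquad \mathbb P\{\text{some }W_k\text{ fits }y\}\ge\tfrac12 . \tag{P1}$$
The probability is over $y$ only, and the transforms may depend on $D$ in any way. Our asymptotic results are unchanged if $1/2$ is replaced by any constant in $(0,1)$.

**Assumption 1** The bound $\kappa<\infty$ is fixed, while $m,s,t,\epsilon$ depend on $n$. They satisfy $m\ge n$, $s\le t<n$, $\epsilon\ge0$, and
$$m/n\to r\in[1,\infty),\qquad s\to\infty,\qquad s/n\to\alpha\in[0,1),\qquad \epsilon\to0 .$$

**Assumption 2** For each $n$, the entries of $D$ are independent $N(0,1/n)$ variables.

Assumption 1 is in force throughout. Under Assumption 2, "almost surely" refers to the sequence of dictionaries.

### 2.2 Properties of the Formulation

Condition (2) is unaffected by scaling $W$. It implies that $W^{-1}H_t(Wy)$ recovers $y$ with relative squared error at most $\kappa^2\epsilon$. Conversely, if any $t$ columns of $W^{-1}$ approximate $y$ with relative squared error $\epsilon$, then (2) holds with $\kappa^2\epsilon$. Our results therefore also hold when the error is measured in the signal domain, whatever coding rule is used.

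**Proposition 1** *We always have $K^*\le\binom ms$. If $\epsilon=0$ and every $n$ atoms are linearly independent, then*
$$K^*\ge\binom ms\Big/\left(2n\binom{n-1}s\right).$$

*Proof* For the upper bound, extend an orthonormal basis of the range of each $D_S$ to one of $\mathbb R^n$. For the lower bound, suppose $W$ fits signals with support $S$ with positive probability. Then some row of $WD$ vanishes on $S$. Each row has at most $n-1$ zeros, so there are at most $n\binom{n-1}{s}$ such supports. □

For Gaussian dictionaries and $1<\kappa<\infty$, neither bound has the correct exponent.

## 3 Transform Construction and Properties

In this section $\kappa>1$, and
$$\beta=\left(\frac{\kappa-1}{\kappa+1}\right)^2 .$$
This constant enters through the following equivalence, which holds for $0<b<1-\gamma$ and also with strict inequalities:
$$\frac{\sqrt{1-\gamma}+\sqrt b}{\sqrt{1-\gamma}-\sqrt b}\le\kappa\iff b\le\beta(1-\gamma). \tag{3}$$

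### 3.1 Construction

Each transform is built from two disjoint sets of atoms, a *core* $\Lambda$ and a nonempty *pool* $J$, with $D_{\Lambda\cup J}$ of full column rank. Let $P_\Lambda$ be the projector onto the orthogonal complement of the range of $D_\Lambda$, and put $G=P_\Lambda D_J$. Let $U_0$ be an orthonormal basis of the range of $D_\Lambda$, and let $U_1$ be an orthonormal basis of the orthogonal complement of the range of $D_{\Lambda\cup J}$. Define
$$W_{\Lambda,J}=\big[\ \|G\|_2\,U_0\ \big|\ G\ \big|\ \|G\|_2\,U_1\ \big]^{-1}. \tag{4}$$
We say that $(\Lambda,J)$ *covers* $S$ if $\Lambda\subseteq S\subseteq\Lambda\cup J$.

**Lemma 1** *We have $\kappa(W_{\Lambda,J})=\kappa(G)$. If $(\Lambda,J)$ covers the support of $y$, then $W_{\Lambda,J}\,y$ is $s$-sparse.*

*Proof* The three blocks in (4) have mutually orthogonal ranges, which gives the first claim. The vector $y-P_\Lambda y$ is a combination of the $|\Lambda|$ columns of $U_0$. The vector $P_\Lambda y$ is a combination of $s-|\Lambda|$ columns of $G$. □

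### 3.2 Number of Transforms

**Proposition 2** *Let Assumption 2 hold. Let the integers $0\le c\le s$ and $N\ge s-c$ satisfy $c/n\to\gamma$ and $N/n\to b\in(0,\beta(1-\gamma))$. Almost surely, there is a union of at most*
$$K=\left\lceil s\binom ms\Big/\binom N{s-c}\right\rceil \tag{5}$$
*transforms, each of condition number at most $\kappa$, that makes $y$ exactly $s$-sparse with probability $1-o(1)$.*

*Proof* A uniformly random pair with $|\Lambda|=c$ and $|J|=N$ covers a given support with probability $\binom N{s-c}/\binom ms$. Hence some list of $K$ pairs covers all but a fraction $e^{-s}$ of the supports. Fix such a list independently of $D$, and assign each covered support to one pair that covers it.

For each pair, $G$ has the singular values of an $(n-c)\times N$ matrix with independent $N(0,1/n)$ entries. By (3) and Lemma 6(a), $\mathbb P\{\kappa(G)>\kappa\}$ is exponentially small in $n$. So is the expected fraction of supports assigned to pairs with $\kappa(G)>\kappa$. By Markov's inequality and the Borel–Cantelli lemma, this fraction tends to zero almost surely. Discard these pairs and apply Lemma 1 to the others. □

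At linear sparsity, the size of the core must be optimized. Let $\mathcal H(b,x)=b\,h(x/b)$ for $0\le x\le b$, with $\mathcal H(0,0)=0$. This continuous function is the exponent of $\binom{bn}{xn}$. Writing $x=\alpha-\gamma$, define
$$\Phi(\alpha)=\max\{\mathcal H(b,x):\ 0\le x\le\alpha,\ \ x\le b\le\beta(1-\alpha+x)\}. \tag{6}$$

**Lemma 2** *Let $\theta\in(0,1)$ be the unique solution of $\theta=(1-\theta)^{1-\beta}$. Then*
$$\Phi(\alpha)=\begin{cases}\beta\,h(\alpha/\beta), & 0<\alpha\le\beta\theta,\\[3pt] \beta(1-\alpha)\log\dfrac1{1-\theta}, & \beta\theta\le\alpha<1.\end{cases} \tag{7}$$
*The maximizer has $0<x<b$, and its core fraction is $\gamma=(\alpha-\beta\theta)_+/(1-\beta\theta)$.*

*Proof* Put $w=x/b$. Then $\partial_b\mathcal H=-\log(1-w)\ge0$ and $\partial_x\mathcal H=\log((1-w)/w)$. We may therefore take $b=\beta(1-\alpha+x)$. Along this line, $w$ increases with $x$, and
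$$\frac{d\mathcal H}{dx}=\log\frac{(1-w)^{1-\beta}}{w}.$$
This derivative is positive for $w<\theta$ and negative for $w>\theta$. If $\alpha\le\beta\theta$, the maximum is at $x=\alpha$. Otherwise it is at $w=\theta$, where $b=\beta(1-\alpha)/(1-\beta\theta)$. The identity $h(\theta)=-(1-\beta\theta)\log(1-\theta)$ now gives (7). □

## 4 Optimality Analysis

The transforms in (4) are of a special kind. A general transform may spread each atom over many coefficients, exploit cancellations between atoms, or specialize to particular values of $z$. We show that none of these possibilities improves the exponent.

### 4.1 Main Results

**Theorem 1** *Let Assumptions 1 and 2 hold, with $\kappa>1$ and $t-s=o(n)$. The following limits hold almost surely.*

*(a) If $\alpha=0$, then*
$$(K^*)^{1/s}\ \longrightarrow\ \frac r\beta=r\left(\frac{\kappa+1}{\kappa-1}\right)^2 .$$

*(b) If $0<\alpha<1$, then, with $\Phi$ given by (7),*
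$$\frac1n\log K^*\ \longrightarrow\ r\,h(\alpha/r)-\Phi(\alpha).$$

For $r=4$ and $\kappa=2$, part (a) gives $K^*=(36+o(1))^s$. Even a square Gaussian dictionary needs exponentially many well-conditioned transforms. In part (b), the phase transition occurs at $\alpha=\beta\theta$, where the optimal core fraction becomes positive.

The probability-one event used for the lower bounds does not depend on $s,t,\epsilon$. By a diagonal argument, a fixed tolerance $\epsilon=\delta$ and a fixed excess $t-s=\lfloor\delta n\rfloor$ therefore lower the exponents by an amount that tends to zero with $\delta$.

**Corollary 1** *In the setting of Theorem 1(b), but with orthonormal transforms ($\kappa=1$), we have $K^*=\binom ms e^{-o(n)}$ almost surely.*

The proof of Theorem 1 also gives a bound when only a small fixed fraction of the transform coefficients must be negligible.

**Corollary 2** *Let Assumptions 1 and 2 hold, with $\alpha>0$ and $\limsup t/n<1$. Almost surely,*
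$$\liminf\frac1n\log K^*\ge r\,h(\alpha/r)-h(\alpha),$$
*and the right side is positive whenever $r>1$.*

The last result requires no randomness in the dictionary.

**Theorem 2** *Let Assumption 1 hold with $\alpha=0$ and $t=O(s)$. Let $D$ be any sequence of dictionaries with $\|D\|_2=O(1)$ and*
$$\mu\triangleq\max_{i,j}\left|(D^TD-\mathrm{Id})_{ij}\right|\to0 .$$
*Then $\liminf\,(K^*)^{1/s}\ge r$ for every $\kappa\ge1$. For $r=2$, there are such dictionaries and sparsity levels for which $(K^*)^{1/s}\to2$.*

For example, consider two textures that are sparse in two mutually incoherent orthonormal bases. Two transforms describe the textures separately. Their superpositions require at least $(2-o(1))^s$ transforms.

### 4.2 Proofs

We scale each transform so that its singular values lie in $[1,\kappa]$. We write $A=WD$, with columns $a_j$, and fix a constant $B\ge1$ such that $\|A\|_2\le B$ for large $n$. Under Assumption 2, such a constant is provided by Lemma 7. The letter $C$ denotes constants that depend only on $B$, and $o(1)^s$ denotes the $s$th power of a quantity tending to zero.

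Call $z$ *regular* if $\sum_i z_i^4\le4s$ and $\sum_i|z_i|^{-1/2}\le2s$. A regular $z$ satisfies $\|z\|_2^2\le2s$. Since $\mathbb Ez_1^4=3$ and $\mathbb E|z_1|^{-1/2}<1.8$, the vector $z$ is regular with probability $1-o(1)$. Put
$$\pi(W)=\mathbb P\{z\text{ is regular and }W\text{ fits }y\}.$$
The union bound gives
$$K^*\,\sup_W\pi(W)\ge\tfrac12-o(1). \tag{8}$$
It thus suffices to bound $\pi(W)$ along an arbitrary sequence of transforms. We establish the following facts in turn.

(i) One transform can sparsify at most about $\beta n$ Gaussian atoms, or $\beta(1-\gamma)n$ atoms modulo a core of size $\gamma n$.

(ii) At sublinear sparsity, a fitted signal consists almost entirely of individually sparsified atoms, outside an event of probability $o(1)^s$.

(iii) At linear sparsity, after a loss of $e^{o(n)}$ in their number, the fitted supports approximately share one core and one pool.

#### 4.2.1 The Atoms That One Transform Can Sparsify

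Call a sequence of matrices *thin* if it is within Frobenius distance $o(\sqrt n)$ of a sequence with $o(n^2)$ nonzero entries. The next lemma says that a thin matrix cannot favor any part of the spectrum of a Gaussian matrix, even if it is chosen with knowledge of that matrix. The measures $\nu_{a,b}$ are the Marchenko–Pastur laws of Lemma 6(b).

**Lemma 3** *Under Assumption 2, the following holds almost surely along every subsequence. Let $\Lambda,J\subseteq[m]$ be any disjoint sets with $|\Lambda|/n\to\gamma<1$ and $|J|/n\to b>0$, and put $G=P_\Lambda D_J$. Let $X$ be any thin sequence with $|J|$ columns, at most $m$ rows, and bounded spectral norm. Then, for every continuous compactly supported $f$,*
$$\|Xf(|G|)\|_F=\|X\|_F\,\|f\|_{L^2(\nu_{1-\gamma,b})}+o(\sqrt n). \tag{9}$$

*Proof* Replacing $f$ by $\tilde f$ changes both main terms in (9) by $O(\sqrt n\,\|f-\tilde f\|_\infty)$. By countability, it is therefore enough to treat one bounded Lipschitz $f$ and one integer bound $B'$ on $\|X\|_2$. We pad $X$ with zero rows so that it has $m$ rows.

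Fix a small rational $\eta>0$. For $N\le m$, let $\mathcal X_N$ consist of the $m\times N$ matrices of spectral norm at most $B'$ that are within Frobenius distance $\sqrt{\eta n}$ of a matrix with at most $\eta n^2$ nonzeros. Choose the positions of these nonzeros, and then cover a ball of radius $O(\sqrt n)$ in dimension at most $\eta n^2$. This yields a deterministic $4\sqrt{\eta n}$-net of $\mathcal X_N$, contained in $\mathcal X_N$, of size
$$\exp\big(O(\eta\log(1/\eta))\,n^2\big). \tag{10}$$

Fix $\Lambda$ with $|\Lambda|<n$, a disjoint set $J$ of size $N$, and a net point $X$. Conditioning on $D_\Lambda$ shows that $|G|$ is distributed as $|G'|$, where $G'$ is $(n-|\Lambda|)\times N$ with independent $N(0,1/n)$ entries. By Lemma 6(d), the function
$$\varphi(G')=\|Xf(|G'|)\|_F$$
is $L$-Lipschitz, with $L=\sqrt2\,B'\operatorname{Lip}(f)$. Rotation invariance gives $\mathbb E f(|G'|)^2=\bar f^{\,2}\,\mathrm{Id}$ for a scalar $\bar f\ge0$. Hence $\mathbb E\varphi^2=\bar f^{\,2}\|X\|_F^2$. By Lemma 6(c), $\big|\mathbb E\varphi-\bar f\,\|X\|_F\big|\le L/\sqrt n$ and
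$$\mathbb P\{|\varphi-\mathbb E\varphi|>\eta^{1/4}\sqrt n\}\le2\exp\big(-\sqrt\eta\,n^2/(2L^2)\big).$$

For small $\eta$, this bound remains summable after multiplication by (10) and by the number of pairs $(\Lambda,J)$, which is at most $3^m$. Thus, almost surely for large $n$,
$$\Big|\|Xf(|G|)\|_F-\bar f\,\|X\|_F\Big|=O(\eta^{1/4}\sqrt n)$$
for all pairs and all $X\in\mathcal X_{|J|}$. A thin sequence of norm at most $B'$ eventually lies in $\mathcal X_{|J|}$ for every $\eta$. Finally, $\bar f\to\|f\|_{L^2(\nu_{1-\gamma,b})}$ by Lemma 6(b). □

Whenever Assumption 2 holds, we now work on the event where Lemmas 3 and 7 both hold. We record one consequence of Lemma 7. For fixed $\zeta\in(0,1)$, large $n$, and all $S\subseteq[m]$ and $T\subseteq[n]$,
$$\min(|S|,n)\le|T|+\zeta n+1+c_\zeta^{-2}\,\|A_{T^c,S}\|_F^2 . \tag{11}$$
Indeed, choose $S'\subseteq S$ of size $\min(|S|,\lfloor(1-\zeta)n\rfloor)$. The kernel of $A_{T,S'}$ has dimension at least $|S'|-|T|$. Every $v$ in this kernel satisfies $\|A_{T^c,S'}v\|_2=\|A_{S'}v\|_2\ge c_\zeta\|v\|_2$, and (11) follows.

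**Proposition 3** *Let Assumption 2 hold. Along any subsequence, suppose that $|I|/n\to1-\gamma>0$ and that $A_{I,J}$ is thin.*

*(a) Then $|J|\le n+o(n)$.*

*(b) Suppose also that $\Lambda$ is disjoint from $J$, that $|\Lambda|/n\to\gamma$, and that $\|A_{I,\Lambda}\|_F^2=o(n)$. Then $|J|\le\beta(1-\gamma)n+o(n)$.*

*Proof* (a) Otherwise $|J|/n\to b>1$ along a subsequence. For $f(x)=(1-x/\delta)_+$ on $[0,\infty)$, we have
$$\|A_{I,J}f(|D_J|)\|_F\le\kappa\,\|D_Jf(|D_J|)\|_F\le\kappa\delta\sqrt m .$$
The atom of $\nu_{1,b}$ at zero gives $\|f\|_{L^2(\nu_{1,b})}^2\ge1-1/b$. Since $\delta>0$ is arbitrary, Lemma 3 with an empty core implies $\|A_{I,J}\|_F^2=o(n)$. This contradicts (11) with $S=J$, $T=I^c$ and $\zeta<1-\gamma$.

(b) Otherwise, after passing to a subsequence and shrinking $J$, we have $|J|/n\to b$ with $\beta(1-\gamma)<b<1-\gamma$. Let $V$ consist of the rows of $W$ indexed by $I$, and let $\Pi$ be the projector onto its row space. Then $\Pi\preceq V^TV\preceq\kappa^2\Pi$. Write $P=P_\Lambda$ and $G=PD_J$.

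By Lemma 7, the pseudo-inverse $D_\Lambda^\dagger$ has bounded norm. Therefore
$$\|\Pi(\mathrm{Id}-P)\|_F\le\|V(\mathrm{Id}-P)\|_F=\|A_{I,\Lambda}D_\Lambda^\dagger\|_F=o(\sqrt n).$$
In particular, $VG=A_{I,J}-V(\mathrm{Id}-P)D_J$ is thin. The ranks of $P$ and $\Pi$ differ by $o(n)$, so
$$\|(\mathrm{Id}-\Pi)P\|_F^2=\operatorname{tr}P-\operatorname{tr}\Pi+\|\Pi(\mathrm{Id}-P)\|_F^2=o(n).$$
Consequently, every $Z=PZ$ of bounded spectral norm satisfies
$$\|Z\|_F-o(\sqrt n)\le\|VZ\|_F\le\kappa\|Z\|_F . \tag{12}$$

Let $\sigma_\pm=\sqrt{1-\gamma}\pm\sqrt b$ be the endpoints of the support of $\nu_{1-\gamma,b}$. For small $\delta>0$, choose continuous functions $f_\pm$ that are supported within $\delta$ of $\sigma_\pm$ and have unit norm in $L^2(\nu_{1-\gamma,b})$. Applying Lemma 3 to $X=\mathrm{Id}$ and to $X=VG$ gives
$$\|f_\pm(|G|)\|_F=\sqrt{|J|}+o(\sqrt n),\qquad \|VGf_\pm(|G|)\|_F=\|VG\|_F+o(\sqrt n).$$
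Now use the lower bound in (12) with $Z=Gf_+(|G|)$, and the upper bound with $Z=Gf_-(|G|)$. We obtain
$$(\sigma_+-\delta)\sqrt{|J|}-o(\sqrt n)\ \le\ \|VG\|_F\ \le\ \kappa(\sigma_-+\delta)\sqrt{|J|}+o(\sqrt n).$$
Letting $n\to\infty$ and then $\delta\to0$ yields $\sigma_+\le\kappa\sigma_-$. By (3), $b\le\beta(1-\gamma)$, a contradiction. □

#### 4.2.2 Proof of Theorem 1(a)

At sublinear sparsity, there are too many possible supports of $H_t(Wy)$ for a union bound. We instead use a smooth measure of sparsity that is almost additive over the atoms of a random signal. For $0<\tau\le1$, let
$$\psi(u)=\tau^2\big(1-e^{-u^2/\tau^2}\big),\qquad \Psi(v)=\sum_k\psi(v_k).$$
Elementary calculus gives $|\psi'(u)|\le2|u|$ and $|\psi'''(u)|\le4/\tau$, as well as
$$\tfrac12\min(u^2,\tau^2)\le\psi(u)\le\min(u^2,\tau^2),\qquad \psi(wu)\ge\min(w^2,1)\,\psi(u). \tag{13}$$
Taylor's formula gives
$$\psi(u+a)-\psi(u)-\psi(a)-\psi'(u)a=\int_0^a(a-w)\big(\psi''(u+w)-\psi''(w)\big)\,dw .$$
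Summing over coordinates, we obtain for $v,a\in\mathbb R^n$ that
$$|\Psi(v+a)-\Psi(v)-\Psi(a)|\le|\langle\nabla\Psi(v),a\rangle|+\frac2\tau\sum_k|v_k|\,a_k^2 . \tag{14}$$

The next lemma uses no property of the dictionary other than $\|A\|_2\le B$.

**Lemma 4** *Suppose that $\rho=\sqrt{s/(n\tau^2)}\to0$. Put*
$$\lambda=(\log(1/\rho))^{-1/2},\qquad \omega=t\tau^2/s+\epsilon+\lambda^{1/4}.$$
*For each $\delta\in(0,1/2)$, there is a constant $M=M(\delta,B)$ such that the set $J=\{j:\Psi(a_j)\le M\omega\}$ satisfies*
$$\pi(W)\le e^{h(\delta)s}\,(|J|/m)^{(1-\delta)s}+o(1)^s . \tag{15}$$

*Proof* Fix a regular $z$, and reveal $j_1,\dots,j_s$ in order. Start from $v^0=0$. Call step $i$ *bad* if
$$\big|\Psi(v^{i-1}+z_ia_{j_i})-\Psi(v^{i-1})-\Psi(z_ia_{j_i})\big|>\sqrt\rho\,(|z_i|+z_i^2).$$
Set $v^i=v^{i-1}$ at a bad step, and $v^i=v^{i-1}+z_ia_{j_i}$ otherwise. The indices are distinct, so $\|v^i\|_2\le B\sqrt{2s}$ for all $i$.

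Given the past, $j_i$ is uniform on at least $m/2$ indices. With $v=v^{i-1}$, the conditional expectations therefore satisfy
$$\mathbb E\,|\langle\nabla\Psi(v),a_{j_i}\rangle|\le\sqrt{2/m}\ \|A^T\nabla\Psi(v)\|_2\le C\rho,$$
$$\frac2\tau\,\mathbb E\sum_k|v_k|A_{kj_i}^2\le\frac{4B^2}{\tau m}\sqrt n\,\|v\|_2\le C\rho .$$
By (14) and Markov's inequality, each step is bad with conditional probability at most $C\sqrt\rho$. The probability of more than $\lambda s$ bad steps is thus at most
$$2^s(C\sqrt\rho)^{\lambda s}=o(1)^s,$$
uniformly in $z$.

Suppose there are at most $\lambda s$ bad steps. Regularity and the Cauchy–Schwarz inequality give $\sum_{i\text{ bad}}z_i^2\le2\sqrt\lambda\,s$. Hence
$$\|Wy-v^s\|_2\le C\lambda^{1/4}\sqrt s,\qquad \sum_{i\text{ bad}}\Psi(z_ia_{j_i})\le C\sqrt\lambda\,s .$$
The first bound implies $|\Psi(Wy)-\Psi(v^s)|\le C\lambda^{1/4}s$. Telescoping over the other steps incurs an error of at most $4\sqrt\rho\,s$. It follows that
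$$\sum_i\Psi(z_ia_{j_i})\le\Psi(Wy)+C\lambda^{1/4}s .$$

If $W$ fits $y$, then $\Psi(Wy)\le t\tau^2+2\epsilon B^2s$ by (13). Using (13) once more, we find
$$\sum_i\min(z_i^2,1)\,\Psi(a_{j_i})\le C\omega s .$$
By regularity, at most $\delta s/2$ indices have $|z_i|<\delta^2/16$. Every other index with $j_i\notin J$ contributes at least $(\delta^2/16)^2M\omega$ to the last sum. For large enough $M$, at most $\delta s$ of the $j_i$ therefore lie outside $J$. The probability of this event is at most $\binom s{\lfloor\delta s\rfloor}(|J|/m)^{(1-\delta)s}$, which proves (15). □

To prove Theorem 1(a), note that $t=o(n)$, and take $\tau^2=s/\sqrt{tn}$. Then $\rho^2=t\tau^2/s=\sqrt{t/n}\to0$, so $\omega\to0$.

Let $J$ be as in Lemma 4. The matrix $A_J$ has at most $B^2m/\tau^2=o(n^2)$ entries of magnitude above $\tau$. By (13), the squares of its other entries sum to at most $2M\omega m=o(n)$. Thus $A_J$ is thin. Proposition 3(b), with $I=[n]$ and an empty core, gives $|J|\le\beta n+o(n)$. By (8) and (15),
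$$\liminf\,(K^*)^{1/s}\ge e^{-h(\delta)}(r/\beta)^{1-\delta}.$$
Letting $\delta\to0$ proves the lower bound.

For the upper bound, apply Proposition 2 with $c=0$ and $N=\lfloor bn\rfloor$, where $0<b<\beta$. Since $\binom ms/\binom Ns\le(m/(N-s))^s$, we obtain $\limsup\,(K^*)^{1/s}\le r/b$. Now let $b\uparrow\beta$. □

#### 4.2.3 Proof of Theorem 1(b) and the Corollaries

For the upper bound, take the maximizer in Lemma 2, decrease $b$ slightly, and apply Proposition 2. The exponent of (5) can thus be made arbitrarily close to $rh(\alpha/r)-\Phi(\alpha)$.

The lower bound uses the following lemma.

**Lemma 5** *Let $\mathcal F$ be a nonempty family of subsets of $[m]$, and assign a set $T=T(S)\subseteq[n]$ to each $S\in\mathcal F$. For every integer $k\ge1$, there is $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\ge2^{-k}|\mathcal F|$ such that, for $S$ uniform on $\mathcal F'$,*
$$\sum_{i,j}\operatorname{Cov}(\mathbf 1_{i\in T},\mathbf 1_{j\in S})^2\le nm/k .$$

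*Proof* Let $S$ be uniform on $\mathcal F$, and write $\chi_i=\mathbf 1_{i\in T}$ and $\xi_j=\mathbf 1_{j\in S}$. For any $l_1,\dots,l_k\in[m]$, the chain rule for mutual information gives
$$\sum_{d=1}^k \mathrm{MI}(\chi_i;\xi_{l_d}\mid\xi_{l_1},\dots,\xi_{l_{d-1}})\le\log2 .$$
Average over $i$ and over all such sequences. We find a set $L\subseteq[m]$ with $|L|<k$ and
$$\sum_{i,j}\mathrm{MI}(\chi_i;\xi_j\mid\xi_L)\le nm/k .$$
By Pinsker's inequality, $\mathbb E\sum_{i,j}\operatorname{Cov}(\chi_i,\xi_j\mid\xi_L)^2\le nm/(2k)$. The values of $\xi_L$ for which this sum is at most $nm/k$ have total probability at least $1/2$. There are at most $2^{k-1}$ of them, so one has probability at least $2^{-k}$. Condition on that value. □

*Step 1: From signals to supports.* Increasing $\epsilon$ if necessary, assume $\epsilon>0$, and put $\eta=(\log(1/\epsilon))^{-1/2}\to0$. Let $\mathcal F$ be the family of supports $S$ for which some set $T=T(S)$ of size $t$ satisfies
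$$\|A_{T^c,S}\|_F^2\le\eta n .$$

Suppose $S\notin\mathcal F$ and $|T|=t$. Then the number $k$ of squared singular values of $A_{T^c,S}$ exceeding $\eta/2$ is at least $\eta n/(2B^2)$. By Lemma 6(e), for large $n$,
$$\mathbb P_z\{\|A_{T^c,S}z\|_2^2\le2\epsilon B^2n\}\le\mathbb P\{\chi_k^2\le8\epsilon B^4k/\eta^2\}\le(C\epsilon/\eta^2)^{\eta n/(4B^2)}=o(1)^n .$$
If $z$ is regular and $W$ fits $y$, the event on the left occurs for some $T$. There are at most $2^n$ choices of $T$. Hence
$$\pi(W)\le|\mathcal F|\Big/\binom ms+o(1)^n . \tag{16}$$
By (8), it remains to show that $\limsup n^{-1}\log|\mathcal F|\le\Phi(\alpha)$. We may assume that $\mathcal F$ is nonempty, and pass to a subsequence attaining this upper limit.

*Step 2: A thin submatrix.* Apply Lemma 5 with $k=\lceil\sqrt n\rceil$, and let $S$ be uniform on $\mathcal F'$. Put $p_j=\mathbb P\{j\in S\}$ and $q_i=\mathbb P\{i\in T\}$. Then $\sum_jp_j=s$ and $\sum_iq_i=t$. Subadditivity of entropy gives
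$$\log|\mathcal F|\le\sum_jh(p_j)+o(n), \tag{17}$$
and the definition of $\mathcal F$ gives
$$\sum_{i,j}A_{ij}^2\ \mathbb P\{j\in S,\ i\notin T\}\le\eta n . \tag{18}$$

For $u\in(0,1)$, define the level sets
$$S_u=\{j:p_j>u\},\qquad T_u=\{i:q_i>u\}.$$
Fix a small $\delta>0$. By Lemma 5, only $o(n^2)$ pairs $(i,j)$ have covariance exceeding $\delta^2/2$. Every other pair with $j\in S_\delta$ and $i\notin T_{1-\delta}$ satisfies
$$\mathbb P\{j\in S,\ i\notin T\}\ge p_j(1-q_i)-\delta^2/2\ge\delta^2/2 .$$
By (18), the sum of $A_{ij}^2$ over these other pairs is $o(n)$. Therefore
$$A_{T_{1-\delta}^c,\,S_\delta}\ \text{ is thin.} \tag{19}$$
Since $|T_{1-\delta}|\le t/(1-\delta)$, this submatrix contains a fraction of the rows that is bounded away from zero. Proposition 3(a), applied along subsequences, gives
$$|S_\delta|\le n+o(n)\quad\text{for every small fixed }\delta>0. \tag{20}$$

*Step 3: Matching the level sets.* We have
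$$\mathbb P\{j\in S,\ i\notin T\}\ge(p_j-q_i)_+=\int_0^1\mathbf 1\{j\in S_u,\ i\notin T_u\}\,du .$$
Thus (18) implies
$$\int_0^1\|A_{T_u^c,S_u}\|_F^2\,du=o(n). \tag{21}$$
Moreover, $\int_0^1(|S_u|-n)_+\,du\le\delta m+o(n)$ for every small $\delta$ by (20), so this integral is $o(n)$. Apply (11) to $S_u$ and $T_u$, integrate, and let $\zeta\to0$. We obtain $\int_0^1(|S_u|-|T_u|)_+\,du=o(n)$. On the other hand, $\int_0^1(|T_u|-|S_u|)\,du=t-s=o(n)$. Together these give
$$\int_0^1\big||S_u|-|T_u|\big|\,du=o(n). \tag{22}$$

*Step 4: The core and the pool.* Fix $0<\delta<\min(1/4,(1-\alpha)/2)$. By (21) and (22), there are levels $u=u_n\in[1-2\delta,1-\delta]$ at which both integrands are $o(n)$. Set
$$\Lambda=S_u,\qquad J=S_\delta\setminus\Lambda,\qquad I=T_u^c .$$
Pass to a further subsequence along which
$$|\Lambda|/n\to\gamma,\qquad |J|/n\to b,\qquad n^{-1}\sum_{j\in J}p_j\to x .$$
Here $\gamma\le\alpha/(1-2\delta)<1$. By the choice of $u$, we have $|I|/n\to1-\gamma$ and $\|A_{I,\Lambda}\|_F^2=o(n)$. The matrix $A_{I,J}$ is a submatrix of (19), so it is thin. Proposition 3(b) now yields
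$$0\le x\le b\le\beta(1-\gamma).$$

For $j\in\Lambda$ we have $p_j>1-2\delta$, and for $j\notin\Lambda\cup J$ we have $p_j\le\delta$. Hence $|\alpha-\gamma-x|\le2\delta r$. By (17) and the concavity of $h$,
$$\limsup\frac1n\log|\mathcal F|\le\mathcal H(b,x)+r\,h(2\delta).$$
As $\delta\to0$, the triples $(\gamma,b,x)$ have an accumulation point. At this point $\gamma=\alpha-x$, so $(b,x)$ is feasible in (6). By continuity of $\mathcal H$, the upper limit is at most $\Phi(\alpha)$. This completes the proof of Theorem 1. □

*Proof of Corollary 1* The value $K^*$ is nonincreasing in $\kappa$, and $\Phi(\alpha)\le\beta\log2\to0$ as $\kappa\downarrow1$. Combine Theorem 1(b) with the upper bound in Proposition 1. □

*Proof of Corollary 2* Steps 1 and 2 require only that $\limsup t/n<1$. By (17) and concavity,
$$\log|\mathcal F|\le\mathcal H\Big(|S_\delta|,\sum_{j\in S_\delta}p_j\Big)+m\,h(\delta)+o(n).$$
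The second argument of $\mathcal H$ is within $\delta m$ of $s$. Use (20) and let $\delta\to0$ to obtain $\limsup n^{-1}\log|\mathcal F|\le h(\alpha)$. The bound follows from (8) and (16). It is positive for $r>1$ because $\mathcal H(b,\alpha)$ is strictly increasing in $b$. □

#### 4.2.4 Proof of Theorem 2

Apply Lemma 4 with $\tau^2=\epsilon+(\log(n/s))^{-1/8}$, which tends to zero. For large $n$ we have $\log(1/\rho)\ge\frac14\log(n/s)$. Hence $\rho\to0$ and, since $t=O(s)$, also $\omega=O(\tau^2)$. We will show that the set $J$ in Lemma 4 satisfies $|J|\le n+o(n)$. The lower bound then follows from (8) and (15) by letting $\delta\to0$.

Call a sequence of matrices of bounded spectral norm *local* if it has the following property. For each $\eta>0$ there is a constant $k$ such that, for large $n$, the matrix is within Frobenius distance $\eta\sqrt n$ of a matrix with spectral norm at most $k$ and at most $k$ nonzeros in each row and column.

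Local sequences are closed under linear combinations and transposition. They are also closed under products. To see this, use
$$\|Z_1Z_2-X_1X_2\|_F\le\|Z_1\|_2\|Z_2-X_2\|_F+\|Z_1-X_1\|_F\|X_2\|_2,$$
choosing the approximation $X_2$ first and $X_1$ second.

The sequence $A_J$ is local. Indeed, fix $\tau_0>0$. For large $n$ we have $\tau\le\tau_0$, and (13) gives, for each $j\in J$,
$$\sum_i\min(A_{ij}^2,\tau_0^2)\le2(\tau_0/\tau)^2\,\Psi(a_j)=O(\tau_0^2).$$
Deleting the entries of magnitude at most $\tau_0$ thus changes $A_J$ by $O(\tau_0\sqrt n)$ in Frobenius norm. At most $B^2/\tau_0^2$ entries remain in each row and column, and the resulting matrix has norm at most $B^3/\tau_0^2$.

It follows that $Z=(\mathrm{Id}-A_J^TA_J/B^2)^d$ is local for each fixed integer $d\ge1$. If $X$ has $k$-sparse columns, then $\|D_JX\|_F^2\ge(1-k\mu)\|X\|_F^2$. Since $\mu\to0$, approximating $Z$ by such matrices gives
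$$\|Z\|_F\le\|D_JZ\|_F+o(\sqrt n)\le\|A_JZ\|_F+o(\sqrt n).$$
The matrix $Z$ acts as the identity on the kernel of $A_J$, so $\|Z\|_F^2\ge|J|-n$. Also,
$$\|A_JZ\|_F^2\le mB^2\max_{0\le x\le1}x(1-x)^{2d}\le\frac{mB^2}{2d}.$$
Since $d$ is arbitrary, $|J|\le n+o(n)$, as required.

For the equality case, let $U$ be an orthonormal $\ell\times\ell$ Hadamard matrix, and take
$$D=[\,\mathrm{Id}\mid\operatorname{diag}(U,\dots,U)\,]$$
along dimensions $n$ divisible by $\ell$, with $\ell\to\infty$ and $s^2\ell=o(n)$. Then $\|D\|_2=\sqrt2$ and $\mu=\ell^{-1/2}$. With probability $1-o(1)$, the atoms of $y$ lie in distinct diagonal blocks.

Form a block diagonal transform by choosing each block independently and uniformly from $\{\mathrm{Id},U^T\}$. This orthonormal transform makes such a signal exactly $s$-sparse with probability at least $2^{-s}$. Some list of $s2^s$ of these transforms therefore fits $y$ with probability $1-o(1)$. □

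## 5 Conclusions

We determined the exponential rate at which a union of well-conditioned transforms must grow in order to reproduce a Gaussian synthesis model. At sublinear sparsity, each active atom costs a factor $r$ for overcompleteness and a factor $((\kappa+1)/(\kappa-1))^2$ for conditioning. At linear sparsity, clusters with a shared core become advantageous above an explicit threshold. Exponential growth persists for all incoherent overcomplete dictionaries of bounded norm, in the regime of Theorem 2.

These results are asymptotic and concern uniformly random supports. They suggest that the success of small unions on images depends on properties of image patches, such as clustered supports or coherent atoms. The exact exponent for a fixed positive error, or for an excess $t-s$ proportional to $n$, remains open.

## Appendix: Useful Lemmas

**Lemma 6** *Let $G$ be an $n'\times N$ matrix with independent $N(0,1/n)$ entries.*

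*(a) If $N\le n'$ and $u>0$, then with probability at least $1-2e^{-nu^2/2}$, all singular values of $G$ are within $\sqrt{N/n}+u$ of $\sqrt{n'/n}$.*

*(b) If $n'/n\to a>0$ and $N/n\to b>0$, the expected empirical eigenvalue distribution of $|G|$ converges weakly to a probability measure $\nu_{a,b}$. For $b<a$, its support is $[\sqrt a-\sqrt b,\sqrt a+\sqrt b]$. For $b>a$, it has an atom of mass $1-a/b$ at zero.*

*(c) If $\varphi$ is $L$-Lipschitz in Frobenius norm, then $\operatorname{Var}\varphi(G)\le L^2/n$ and*
$$\mathbb P\{|\varphi(G)-\mathbb E\varphi(G)|>u\}\le2e^{-nu^2/(2L^2)} .$$

*(d) For Lipschitz $f$, the map $X\mapsto f(|X|)$ is $\sqrt2\operatorname{Lip}(f)$-Lipschitz in Frobenius norm.*

*(e) For $x>0$, we have $\mathbb P\{\chi_k^2\le xk\}\le(ex)^{k/2}$.*

*Proof* Part (a) is Theorem II.13 of Davidson and Szarek (2001). Part (b) is the theorem of Marchenko and Pastur (1967). Part (c) consists of the Gaussian Poincaré and concentration inequalities (Boucheron et al. 2013, Theorems 3.20 and 5.6). Part (e) follows from the Chernoff bound.

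For (d), let $Y,Y'$ be symmetric, with orthonormal eigenvectors $u_i,u_j'$ and eigenvalues $\lambda_i,\lambda_j'$. Then
$$\|g(Y)-g(Y')\|_F^2=\sum_{i,j}\big(g(\lambda_i)-g(\lambda_j')\big)^2\langle u_i,u_j'\rangle^2\le\operatorname{Lip}(g)^2\,\|Y-Y'\|_F^2 .$$
Apply this with $g(x)=f(|x|)$ and $Y=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$. The lower right block of $g(Y)$ is $f(|X|)$. □

**Lemma 7** *Under Assumption 2, the following holds almost surely. For large $n$, $\|D\|_2\le B_0\triangleq\sqrt r+2$. For each $\zeta\in(0,1)$, there is $c_\zeta>0$ such that, for large $n$,*
$$\|D_Jv\|_2\ge c_\zeta\|v\|_2\qquad\text{for all }|J|\le(1-\zeta)n\text{ and all }v .$$

*Proof* The norm bound follows from Lemma 6(a) applied to $D^T$. For the second claim, it suffices to treat rational $\zeta$. Fix $x\in(0,1)$. For each $J$, take an $x/(2B_0)$-net of the unit sphere of $\mathbb R^J$, of size at most $(5B_0/x)^{(1-\zeta)n}$. By Lemma 6(e), the probability that $\|D_Jv\|_2\le x$ for some $J$ and some net point $v$ is at most
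$$2^m\,(5B_0/x)^{(1-\zeta)n}\,(\sqrt e\,x)^n .$$
For small enough $x$, this is summable in $n$. The Borel–Cantelli lemma and the norm bound give the claim with $c_\zeta=x/2$. □

## References

Aharon, M., Elad, M., & Bruckstein, A. (2006). K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation. *IEEE Transactions on Signal Processing*, *54*(11), 4311–4322.

Boix-Adserà, E., & Rigollet, P. (2025). The power of fine-grained experts: Granularity boosts expressivity in Mixture of Experts. arXiv:2505.06839.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence*. Oxford University Press.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1, pp. 317–366). North-Holland.

DeVore, R., Petrova, G., & Temlyakov, V. (2003). Best basis selection for approximation in $L_p$. *Foundations of Computational Mathematics*, *3*, 161–185.

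Gottlieb, L.-A., & Neylon, T. (2010). Matrix sparsification and the sparse null space problem. arXiv:1008.1498.

Guruswami, V., Manohar, P., & Mosheiff, J. (2022). Sparsity and $\ell_p$-restricted isometry. arXiv:2205.06738.

Marchenko, V. A., & Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, *1*(4), 457–483.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, *19*(4), 385–403.

Mulayoff, R., & Michaeli, T. (2019). On the minimal overcompleteness allowing universal sparse representation. *IEEE Transactions on Information Theory*, *65*(6). arXiv:1804.04897.

Nam, S., Davies, M. E., Elad, M., & Gribonval, R. (2013). The cosparse analysis model and algorithms. *Applied and Computational Harmonic Analysis*, *34*(1), 30–56.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, *24*(2), 227–234.

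Nelson, J., & Nguyen, H. L. (2013). Sparsity lower bounds for dimensionality reducing maps. In *ACM Symposium on Theory of Computing*. arXiv:1211.0995.

Peng, K., Kleinberg, J., & Garg, N. (2026). A testable theory of atomic features. arXiv:2610.05794.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM-SIAM Symposium on Discrete Algorithms* (pp. 373–387).

Ravishankar, S., & Bresler, Y. (2013). Learning sparsifying transforms. *IEEE Transactions on Signal Processing*, *61*(5), 1072–1086.

Voiculescu, D. (1991). Limit laws for random matrices and free products. *Inventiones Mathematicae*, *104*, 201–220.

Wen, B., Ravishankar, S., & Bresler, Y. (2015). Structured overcomplete sparsifying transform learning with convergence guarantees and applications. *International Journal of Computer Vision*, *114*, 137–167.
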